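\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\essinf}{\operatorname{ess\,inf}}

\title{Exact Extinction Rates for a Class of Heat Equations under Finite-Time Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a lower bound that matches the settling-time estimate of Fenza, Labbadi and Ouzahra at the end of every nonzero trajectory of the heat equation. The domain is bounded, smooth and connected, with Dirichlet conditions. The actuator is multiplication by $\sqrt a$, where $a$ is only bounded and measurable with $\beta=\essinf a>0$, and the feedback has exponent $\mu\in(0,1)$. A scalar damping nonlinearity is allowed if it is negligible against the control near the origin. First, we show that a nonzero solution of a heat equation with a potential of size $O(1/(T-t))$ can vanish to infinite order at time $T$ only on a null set. No smallness of the potential is needed. Second, for every nonzero initial state of the closed loop, we deduce that the remaining time $T-t$ is asymptotic to its Lyapunov bound $\|y(t)\|^\mu/(\mu\beta^{1-\mu/2})$, and that $|y(t,x)|=(T-t)^{a(x)/(\mu\beta)+o(1)}$ at almost every $x$. As an application, we compute the logarithmic correction in a one-dimensional example.
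\end{abstract}

\section{Introduction}
This paper studies the last moments of a system that is driven to rest by the feedback $u=-\|B^*y\|^{-\mu}B^*y$, $0<\mu<1$. For contraction semigroups with $BB^*\ge\beta I$, Fenza, Labbadi and Ouzahra \cite{FLO} proved the settling-time estimate
\begin{equation}\label{upper}
T(y_0)\le\frac{\|y_0\|^\mu}{\mu\beta^{1-\mu/2}},
\end{equation}
and applied it to the heat equation with $B=\sqrt{a(\cdot)}$. The estimate sees only the smallest value of $a$, which in their simulations is about one hundredth of the largest. One may therefore hope for a better constant along well-chosen trajectories, for instance sign-changing ones that cancel where the actuator is weak. We show that there is no such trajectory.

In finite dimension, the theory of finite-time stability is developed in \cite{BB}. Hoang \cite{Hoang} showed that solutions of ordinary differential equations with this type of damping vanish along an eigenvector of the damping matrix. Any eigenvalue can occur, so the terminal rate depends on the initial state.

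In infinite dimension, upper bounds on settling times are given in \cite{PCR,SJ,Ouz}, and more recently in \cite{FLO2,LRC}. Monotone Rayleigh quotients yield extinction profiles for fast diffusion \cite{BH} and for homogeneous gradient flows \cite{BuBu}. We use such a quotient as well, but its monotonicity does not say which value of $a$ a given trajectory selects.

The tool that answers this question is unique continuation. The closed loop is a heat equation whose potential has the scale-critical size $1/(T-t)$. Logarithmic convexity \cite{AN} and Poon's frequency function \cite{Poon} give lower bounds for solutions; see \cite{PWZ,AEWZ} for versions near a boundary and \cite{KX} for recent sharp global bounds. The strong unique continuation theorems known to us \cite{Poon,Chen,EFV,KT} need a potential that is subcritical, or small in a critical norm. Ours is neither, and for discontinuous $a$ it cannot in general be made locally small by subtracting a function of time. We instead estimate the measure of the set where the frequency is large. The idea that a large frequency must drop on a definite part of each ball comes from the elliptic work of Logunov and Malinnikova \cite{Log,LM}.

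We work on a bounded, smooth, connected domain with Dirichlet conditions. The contributions are the following.
\begin{itemize}
\item \emph{Unique continuation at the critical rate.} If the potential is $O(1/(T-t))$, the points of a compact set at which a nonzero solution vanishes to order $p$ at time $T$ have measure at most $Ce^{-cp}$ (Theorem~\ref{thm:uc}).
\item \emph{Exact local rates.} If the potential is $\varphi(t)-k(t)a(x)$ with $a\in L^\infty$ and $\varphi,k=O(1/(T-t))$, then at almost every point the solution has the same exponent as it would without diffusion (Theorem~\ref{thm:lin}).
\item \emph{A matching lower bound.} Under the assumptions of \cite{FLO}, with a nonlinearity that is negligible against the control, the ratio of the two sides of \eqref{upper} at the state $y(t)$ tends to $1$ along every nonzero trajectory (Theorem~\ref{thm:main}). The constant in \eqref{upper} thus cannot be lowered on any forward invariant set containing a nonzero state.
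\end{itemize}

\subsection*{Notations:}
\begin{itemize}
\item $\Omega\subset\R^n$, $n\ge1$, is open, bounded and connected, with smooth boundary and outer normal $\nu$. Functions on $\Omega$ are real and are extended by zero.
\item $\mathcal H=L^2(\Omega)$ has norm $\|\cdot\|$, and $H^1_0$, $H^2$ are the Sobolev spaces on $\Omega$.
\item $B(x,r)$ is an open ball, $|E|$ is the Lebesgue measure of $E$, and $r^-=\max(-r,0)$.
\item $\Gamma_\theta(z)=(4\pi\theta)^{-n/2}e^{-|z|^2/(4\theta)}$ is the heat kernel.
\item $C$ and $c$ are positive constants that may change from line to line.
\end{itemize}

\section{Problem Statement}
Let $\mu\in(0,1)$ and $f:\mathcal H\to(-\infty,0]$. The closed-loop system is
\begin{equation}\label{loop}
\begin{cases}
y_t=\Delta y+f(y)y-\|\sqrt a\,y\|^{-\mu}a(x)y&\text{in }(0,\infty)\times\Omega,\\
y=0&\text{on }(0,\infty)\times\partial\Omega,\\
y(0)=y_0\in\mathcal H,
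\end{cases}
\end{equation}
where the feedback term is zero at $y=0$. Our assumptions are:
\begin{itemize}
\item[$(\mathbf H_1)$] $F(y)=-f(y)y$ is the sum of a maximal monotone map on $\mathcal H$ and a Lipschitz map.
\item[$(\mathbf H_2)$] $a\in L^\infty(\Omega)$ and $\beta:=\essinf a>0$.
\item[$(\mathbf H_3)$] $\|y\|^\mu f(y)\to0$ as $y\to0$ in $\mathcal H$.
\end{itemize}

\begin{remark}
The first two assumptions are those of \cite{FLO}, with $\beta$ the best coercivity constant. The third holds if $f$ is bounded near $0$, and in particular if $f=0$. It cannot be dropped, since $f(y)=-\|y\|^{-\mu}$ improves the constant in \eqref{upper}. It also excludes the particular nonlinearity of \cite[Sec.~III-C]{FLO}, which is as strong as the control.
\end{remark}

By \cite[Thms.~3.3 and 3.4]{FLO}, under $(\mathbf H_1)$ and $(\mathbf H_2)$ system \eqref{loop} has a unique weak solution, and its settling time $T=T(y_0)$ satisfies \eqref{upper}. An everywhere defined single-valued maximal monotone map is locally bounded and demicontinuous \cite{Brezis}. Hence $y$ is a mild solution of the heat equation with a source bounded in $\mathcal H$, and maximal regularity gives
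\begin{equation}\label{class}
y\in C([0,T);\mathcal H)\cap H^1_{\rm loc}((0,T);\mathcal H)\cap L^2_{\rm loc}((0,T);H^2\cap H^1_0).
\end{equation}
Our problem is to determine the behavior of $y$ as $t\uparrow T$.

We begin with the linear system that underlies \eqref{loop}:
\begin{equation}\label{lin}
y_t=\Delta y+V(t,x)y\quad\text{in }(0,T)\times\Omega,\qquad |V(t,x)|\le\frac{C_0}{T-t},\qquad y(0)\ne0 .
\end{equation}
Here $V$ is measurable, $C_0$ is arbitrary, and $y$ is in the class \eqref{class}. We use the representative of $y$ that is continuous in $(0,T)\times\Omega$. We say that $y$ \emph{vanishes to order $p>0$ at $(T,x)$} if $|y(t,z)|\le C(T-t+|z-x|^2)^p$ for $(t,z)$ near $(T,x)$ with $t<T$.

\section{Main Results}
\subsection{A frequency function approach to the linear system \eqref{lin}}
Set $\tau=T-t$ and $w(\tau,z)=\tau^{C_0+1}y(T-\tau,z)$. With $C_1=2C_0+1$,
\begin{equation}\label{w}
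-\partial_\tau w=\Delta w+Qw,\qquad Q=V-\frac{C_0+1}{\tau},\qquad-\frac{C_1}\tau\le Q\le-\frac1\tau .
\end{equation}
The energy identity gives $\|w(\tau)\|\le C\tau$. Thus $Qw$ is bounded in $\mathcal H$, and by maximal regularity
\begin{equation}\label{H2}
\int_0^{T/2}\|w(\tau)\|_{H^2}^2\,d\tau<\infty .
\end{equation}
For $x\in\R^n$, $\lambda\ge0$ and $\theta=\tau+\lambda$, define
\[
W_\lambda(x,\tau)=\int w^2(\tau,z)\,\Gamma_\theta(z-x)\,dz,\qquad
N_\lambda(x,\tau)=\frac{\theta}{W_\lambda(x,\tau)}\int|\nabla w|^2(\tau,z)\,\Gamma_\theta(z-x)\,dz .
\]
We omit the index when $\lambda=0$. We write $\E$ for the mean with respect to the probability measure $w^2\,\Gamma_\theta(z-x)\,dz/W_\lambda$.

Since $Q\le0$, the maximum principle gives $|w(\tau)|\le\Gamma_{\sigma-\tau}*|w(\sigma)|$ for $\tau<\sigma$. We combine this with the Cauchy--Schwarz inequality and the Gaussian integral
\begin{equation}\label{gauss}
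\int\frac{\Gamma_{1-\tau}(\xi-\zeta)^2}{\Gamma_1(\zeta)}\,d\zeta=(1-\tau^2)^{-n/2}e^{|\xi|^2/(2+2\tau)},\qquad0\le\tau<1 .
\end{equation}
After rescaling, we get
\begin{equation}\label{point}
w^2(\tau,z)\le2^{n/2}\,W(x,\sigma)\,e^{|z-x|^2/(2\sigma)},\qquad0<\tau\le\sigma/2 .
\end{equation}

The first lemma is classical \cite{AN,Poon,PWZ}. We give the computation because we need the form of its error terms.

\begin{lemma}\label{lem:freq}
We have $w(\tau)\neq0$ for all $\tau\in(0,T)$, and $\|w(\tau)\|\ge c\tau^C$ for small $\tau$. For fixed $x$ and $\lambda$, the functions $W_\lambda,N_\lambda$ are locally absolutely continuous in $\tau$, and
\begin{align}
\partial_\tau\log W_\lambda&=\frac{2N_\lambda}{\theta}-2\E[Q],\label{F1}\\
-\partial_\tau N_\lambda&\le\frac\theta2\big(\E[Q^2]-\E[Q]^2\big)+\mathcal R_\lambda,\label{F2}
\end{align}
where
\[
\mathcal R_\lambda=\frac1{2W_\lambda}\int_{\partial\Omega}|\nabla w|^2\,\big((z-x)\cdot\nu\big)^-\,\Gamma_\theta(z-x)\,dS(z).
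\]
\end{lemma}
\begin{proof}
Primes denote $\partial_t=-\partial_\tau$. Put $g=Qw$ and $\Lambda=\|\nabla w\|^2/\|w\|^2$. As long as $w\ne0$,
\[
\|w\|^2\Lambda'=-2\|\Delta w+\Lambda w\|^2-2\int(\Delta w+\Lambda w)g\le\tfrac12\|g\|^2 .
\]
Starting from a small time $t>0$, we obtain $\Lambda\le C/\tau$ and then $-(\log\|w\|)'\le C/\tau$. This proves the first sentence.

Now write $\Gamma=\Gamma_\theta(z-x)$ and $X=(z-x)/(2\theta)$, so that $\nabla\Gamma=-X\Gamma$ and $\Gamma'=\dive(X\Gamma)$. Let $(\cdot,\cdot)$ be the inner product of $L^2(\Omega,\Gamma dz)$. Put $D=\int|\nabla w|^2\Gamma$ and $Z=w'-X\cdot\nabla w$. Then $\dive(\Gamma\nabla w)=(Z-g)\Gamma$, and integration by parts gives
\[
W_\lambda'=2(w,Z),\qquad D=-(w,Z-g),\qquad D'=-2(w',Z-g)+\int|\nabla w|^2\dive(X\Gamma).
\]
The last identity is justified by mollifying in time. The first two give \eqref{F1}. Integrating the divergence of $|\nabla w|^2X\Gamma-2(X\cdot\nabla w)\Gamma\nabla w$ gives
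\[
\int|\nabla w|^2\dive(X\Gamma)=\frac D\theta+2(X\cdot\nabla w,Z-g)-\int_{\partial\Omega}|\nabla w|^2(X\cdot\nu)\Gamma\,dS .
\]
Hence $(\theta D)'\le-2\theta(Z,Z-g)+W_\lambda\mathcal R_\lambda$. With $Y=Z-g/2$, it follows that
\[
N_\lambda'\le-\frac{2\theta}{W_\lambda^2}\big[W_\lambda(Y,Y)-(w,Y)^2\big]+\frac{\theta}{2W_\lambda^2}\big[W_\lambda(g,g)-(w,g)^2\big]+\mathcal R_\lambda .
\]
The first bracket is nonnegative, which gives \eqref{F2}.
\end{proof}

The next lemma shows that the solution cannot be very small on a ball. It will make the boundary term harmless.

\begin{lemma}\label{lem:ball}
For every $x\in\Omega$ and $r>0$ there is $C$ such that $\int_{B(x,r)}w^2(\tau,z)\,dz\ge e^{-C\log^2\tau}$ for all small $\tau$.
\end{lemma}
\begin{proof}
Let $R=R(x)$ be the smaller of $1$ and the distance from $x$ to the set $\{z\in\partial\Omega:(z-x)\cdot\nu(z)<0\}$. Then $R\ge\min(1,\dist(x,\partial\Omega))$. Put $\rho=R^2/32$ and $\psi(\tau)=-\log W(x,\tau)$.

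\emph{Step 1: a dichotomy.} We claim that one of the following holds for all small $\tau$:
\[
\text{(A)}\quad\psi(\tau)\ge\rho/\tau,\qquad\qquad\text{(B)}\quad\psi(\tau)\le C\log^2\tau .
\]
By \eqref{F1}, $2N+2\le-\tau\partial_\tau\psi\le2N+2C_1$. So $\psi$ is decreasing, and it is positive for small $\tau$. By the trace theorem, $\mathcal R_0\le C\tau^{-n/2}e^{\psi-8\rho/\tau}\|w\|_{H^2}^2$. Thus, for small $\tau$,
\begin{equation}\label{cond}
-\partial_\tau N\le C_1^2/\tau+\|w\|_{H^2}^2\qquad\text{wherever }\psi(\tau)\le4\rho/\tau .
\end{equation}
If (A) fails, there are arbitrarily small $\sigma$ with $\psi(\sigma)<\rho/\sigma$. Then \eqref{cond} applies on $[\sigma,e\sigma]$, and $\int_\sigma^{e\sigma}2N\,d\tau/\tau\le\rho/\sigma$. By \eqref{H2}, $2N(x,\sigma)\le\rho/\sigma+C$, with $C$ independent of $\sigma$.

Let $\tau<\sigma$ and $s=\log(\sigma/\tau)$. As long as \eqref{cond} applies on $[\tau,\sigma]$, two integrations give
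\[
\psi(\tau)\le\frac\rho\sigma(1+s)+C(s+s^2)\le\Big(\frac\rho\sigma+2C\Big)e^s .
\]
If $\sigma$ is small, the right side is at most $2\rho/\tau$. By continuity the estimate holds for all $\tau<\sigma$, and its first inequality gives (B).

\emph{Step 2: (A) never holds.} If (A) holds at $x$, then for small $\tau$
\begin{equation}\label{tiny}
\int_{B(x,R/4)}w^2\le(4\pi\tau)^{n/2}e^{R^2/(64\tau)}W(x,\tau)\le e^{-R^2/(64\tau)} .
\end{equation}
Since $\|w\|$ is bounded, each $x'\in B(x,R/4)\cap\Omega$ then has $W(x',\tau)\le e^{-c/\tau}$ for small $\tau$. So (B) fails at $x'$, and (A) holds there. By the lower bound on $R$, the set where (A) holds is open and closed in $\Omega$.

Suppose that this set is all of $\Omega$. Let $p\in\partial\Omega$ and $x=p-\varepsilon\nu(p)$, with $\varepsilon$ small. For $z\in\partial\Omega$, smoothness of the boundary gives
\[
(z-x)\cdot\nu(z)=(z-p)\cdot\nu(z)+\varepsilon\,\nu(p)\cdot\nu(z)\ge\varepsilon-C|z-p|^2 .
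\]
Thus $R(x)\ge c\sqrt\varepsilon$, and $p\in B(x,R(x)/4)$ for small $\varepsilon$. Finitely many balls as in \eqref{tiny} therefore cover $\overline\Omega$. This gives $\|w(\tau)\|\le Ce^{-c/\tau}$, which contradicts Lemma~\ref{lem:freq}.

As $\Omega$ is connected, (B) holds at every point. Finally,
\[
\int_{B(x,r)}w^2\ge(4\pi\tau)^{n/2}W(x,\tau)-e^{-r^2/(4\tau)}\|w\|^2,
\]
and the lemma follows.
\end{proof}

Fix a compact set $\Sigma\subset\Omega$. Let $d=\frac12\dist(\Sigma,\partial\Omega)$, and let $\Sigma'$ be the closed $d$-neighborhood of $\Sigma$. Covering $\Sigma'$ by finitely many balls of radius $d/4$ shows that Lemma~\ref{lem:ball} with $r=d/2$ is uniform in $x\in\Sigma'$. For such $x$, small $\tau$ and $0\le\lambda\le\sqrt\tau$, we have $\theta\le2\sqrt\tau$, and so
\begin{equation}\label{bdry}
\mathcal R_\lambda\le C\exp\Big(-\frac{d^2}{4\theta}+\frac{d^2}{16\theta}+C\log^2\tau\Big)\|w\|_{H^2}^2\le\|w\|_{H^2}^2 .
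\end{equation}
By \eqref{F2} and \eqref{H2}, there is $\tau_*\in(0,1/e)$ such that
\begin{equation}\label{U}
N_\lambda(x,\tau)\le N_\lambda(x,\tau')+C_1^2\Big(\log\frac{\tau'}\tau+\frac\lambda\tau\Big)+1
\end{equation}
for $x\in\Sigma'$, $0<\tau\le\tau'\le\tau_*$ and $0\le\lambda\le\sqrt\tau$.

By \eqref{U}, the frequency $N$ grows by at most a constant from one scale to the next. The key lemma says that a large bound on $N$ improves by a fixed factor on a nearby ball.

\begin{lemma}\label{lem:pore}
There are $\delta\in(0,1/16)$ and $L,M_0\ge1$, depending only on $n$ and $C_0$, with the following property. Suppose that
\[
x\in\Sigma,\qquad\sigma\le\min(\tau_*,\delta),\qquad M\ge\max(M_0,N(x,\sigma)),\qquad L\sqrt{M\sigma}\le d .
\]
Then $B(x,L\sqrt{M\sigma})$ contains a ball of radius $\sqrt{M\delta\sigma}$ on which $N(\cdot,\delta\sigma)\le M/4$.
\end{lemma}
\begin{proof}
We use \eqref{U} only at times $\tau\ge\delta\sigma$, with $\lambda=0$ or $\lambda=\sigma/8$. This is allowed because $\sigma\le\sqrt{\delta\sigma}$. The inequalities \eqref{point}, \eqref{F1}, \eqref{U} and the bounds on $Q$ are scale invariant. We may therefore normalize $x=0$, $\sigma=1$ and $W(0,1)=1$. All constants below depend only on $n$ and $C_0$, and not on $\delta$. We require $M_0\ge\log(1/\delta)$. By \eqref{point},
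\begin{equation}\label{above}
\big(\Gamma_\theta*w^2(\tau)\big)(z)\le2^ne^{|z|^2},\qquad0<\theta,\tau\le1/4 .
\end{equation}

\emph{Step 1: a lower bound with a wide weight.} By \eqref{U} and \eqref{F1}, $W(0,1/16)\ge e^{-CM}$. Take $\lambda=1/8$. Since $\Gamma_{3/16}\ge3^{-n/2}\Gamma_{1/16}$, we have $W_\lambda(0,1/16)\ge e^{-CM}$. On the other hand, $W_\lambda(0,1/8)\le2^n$ by \eqref{above}. So \eqref{F1} gives $N_\lambda(0,\tau')\le CM$ for some $\tau'\in[1/16,1/8]$.

By \eqref{U}, $N_\lambda(0,\tau)\le CM+C/\tau$ on $[\delta,1/16]$. As $\theta\ge1/8$, integrating \eqref{F1} yields
\[
W_\lambda(0,\delta)\ge e^{-CM}\delta^{C}\ge e^{-C_2M}.
\]

\emph{Step 2: locating the mass.} Put $\Psi=\Gamma_{\delta/2}*w^2(\delta)$, so that $W_\lambda(0,\delta)=\int\Gamma_{\lambda+\delta/2}\Psi$. We have $\Gamma_{\lambda+\delta/2}(z)\le e^{-3|z|^2/2}$ and $\Psi(z)\le2^ne^{|z|^2}$. For a large constant $C_3$, the region $|z|^2>C_3M$ thus contributes at most $\frac12e^{-C_2M}$ to the integral. Hence there is $z_0$ with
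\[
|z_0|^2\le C_3M,\qquad\Psi(z_0)\ge\tfrac12e^{-C_2M}.
\]
Set $L=\sqrt{C_3}+1$ and let $|z-z_0|<\sqrt{M\delta}$. Then $|z|<L\sqrt M$, so $z$ corresponds to a point of $\Sigma'$. The elementary inequality
\[
\Gamma_\delta(\zeta-z)\ge2^{-n/2}e^{-|z-z_0|^2/(2\delta)}\,\Gamma_{\delta/2}(\zeta-z_0)
\]
gives $W(z,\delta)\ge e^{-CM}$.

\emph{Step 3: the frequency drops.} By \eqref{above}, $W(z,1/4)\le e^{CM}$. So \eqref{F1} gives $\int_\delta^{1/4}N(z,\tau)\,d\tau/\tau\le CM$. By \eqref{U},
\[
N(z,\delta)\le\frac{CM}{\log(1/(4\delta))}+C\log\frac1\delta .
\]
Choose $\delta$ so that the first term is at most $M/8$. Then choose $M_0$ so that the second is at most $M_0/8$.
\end{proof}

We can now prove the unique continuation theorem.

\begin{theorem}\label{thm:uc}
Let $y$ solve \eqref{lin} and let $\Sigma\subset\Omega$ be compact. There are $c=c(n,C_0)>0$ and $C,\sigma_0>0$, the last two depending also on $y$ and $\Sigma$, such that:
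\begin{enumerate}
\item $|\{x\in\Sigma:N(x,\tau)>M\}|\le Ce^{-cM}$ for all $M>0$ and $0<\tau\le\sigma_0$;
\item $|\{x\in\Sigma:y\text{ vanishes to order }p\text{ at }(T,x)\}|\le Ce^{-cp}$ for all $p>0$.
\end{enumerate}
In particular, $y$ vanishes to infinite order at $(T,x)$ only for $x$ in a null set.
\end{theorem}
\begin{proof}
By \eqref{U}, $N(\cdot,\tau)\le C_\Sigma\log(1/\tau)$ on $\Sigma'$ for $\tau\le\tau_*$. Choose $\sigma_0\le\min(\tau_*,\delta)$ such that $4L^2C_\Sigma\,\sigma\log(1/\sigma)\le d^2$ for all $\sigma\le\sigma_0$. Put $\sigma_j=\delta^j\sigma_0$ and $N^j=N(\cdot,\sigma_j)$. By \eqref{U}, there is $b=b(n,C_0)$ with
\begin{equation}\label{step}
N(\cdot,\tau)\le N^j+b\quad\text{on }\Sigma',\qquad\sigma_{j+1}\le\tau\le\sigma_j .
\end{equation}
Let $M\ge M_1:=\max(M_0,4b,2\max_\Sigma N^0)$ and $\ell=\lfloor M/(4b)\rfloor$. Thus $M/8\le\ell b\le M/4$.

\emph{Step 1: a porous set.} For $j\ge0$, consider
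\[
E=\{x\in\Sigma:\ N^j(x)\le M,\ \ N^{j+\ell}(x)>3M/4\}.
\]
We claim that $|E|\le|\Omega|e^{-cM}$. If $E$ is not empty, then $M/2\le C_\Sigma\log(1/\sigma_j)$ by \eqref{step}. The radii $r_i=L\sqrt{2M\sigma_{j+i}}$, $i\ge0$, are then at most $d$.

Let $x\in E$ and $0\le i<\ell$. By \eqref{step}, $N^{j+i}(x)\le2M$. By Lemma~\ref{lem:pore}, $B(x,r_i)$ contains a ball of radius $\kappa r_i$, where $\kappa=\sqrt\delta/L$, on which $N^{j+i+1}\le M/2$. On this ball $N^{j+\ell}\le3M/4$, so the ball does not meet $E$.

Let $E_r$ be the open $r$-neighborhood of $E$, and take a maximal $2r_i$-separated subset of $E$. The balls of radius $r_i$ about its points are disjoint and lie in $E_{r_i}$, and their triples cover $E_{r_i}$. Each of them contains a ball of radius $\kappa r_i/2$ that misses $E_{\kappa r_i/2}$. Therefore
\[
|E_{\kappa r_i/2}|\le\big(1-(\kappa/6)^n\big)|E_{r_i}| .
\]
Fix an integer $i_0$ with $\delta^{i_0/2}\le\kappa/2$, and apply this inequality for $i=0,i_0,2i_0,\dots$ below $\ell$. We get $|E|\le(1-(\kappa/6)^n)^{\ell/i_0}|\Omega|$, which proves the claim.

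\emph{Step 2: summing over levels.} Let $P_J(M)=\max_{j\le J}|\{x\in\Sigma:N^j(x)>M\}|$. For $j<\ell$ we have $N^j\le3M/4$ on $\Sigma$. For $j\ge\ell$ we apply Step 1 with $j-\ell$ in place of $j$. This gives
\[
P_J(3M/4)\le P_J(M)+|\Omega|e^{-cM},\qquad M\ge M_1 .
\]
For fixed $J$, $P_J$ vanishes at large arguments. Hence, for $M\ge M_1$,
\[
P_J(M)\le|\Omega|\sum_{i\ge1}e^{-c(4/3)^iM}\le Ce^{-cM},
\]
uniformly in $J$. Together with \eqref{step}, this proves 1).

\emph{Step 3: vanishing order.} Let $\overline N(x,\tau)$ be the mean of $N(x,s)$ over $s\in[\tau,\sigma_0]$ with respect to $ds/s$, and let $N_*(x)=\liminf_{j}\overline N(x,\sigma_j)$. By 1), Jensen's inequality and Fatou's lemma, $\int_\Sigma e^{cN_*/2}<\infty$. If $y$ vanishes to order $p$ at $(T,x)$, then $W(x,\tau)=O(\tau^{2p})$, and \eqref{F1} gives $p\le N_*(x)+C_1$. Chebyshev's inequality proves 2), after halving $c$.
\end{proof}

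\subsection{Exact local rates for the linear system \eqref{lin}}
In this subsection we assume that
\begin{equation}\label{prod}
V(t,z)=\varphi(t)-k(t)a(z),\qquad a\in L^\infty(\Omega),\qquad|\varphi(t)|+|k(t)|\le\frac{C}{T-t}.
\end{equation}
Let $x\in\Omega$ be a Lebesgue point of $a$. Put $\omega(\tau)=\E[(a-a(x))^2]$, where the mean is taken with center $x$ and $\lambda=0$. For small $\tau$, Lemma~\ref{lem:freq} and \eqref{bdry} give
\begin{align}
\partial_\tau\log W(x,\tau)&=-2Q(\tau,x)+O\Big(\frac{N(x,\tau)+\sqrt{\omega(\tau)}}{\tau}\Big),\label{G1}\\
-\partial_\tau N(x,\tau)&\le C\,\frac{\omega(\tau)}\tau+\|w(\tau)\|_{H^2}^2 .\label{G2}
\end{align}
We now rescale around $(T,x)$, in the spirit of \cite{Chen}. Two standard consequences of the Hermite expansion are needed. The embedding $H^1(\Gamma_1d\xi)\subset L^2(\Gamma_1d\xi)$ is compact, and $\int h^2\Gamma_1\le2\int|\nabla h|^2\Gamma_1$ whenever $\int h\Gamma_1=0$.

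\begin{lemma}\label{lem:blow}
Let $x$ be a Lebesgue point of $a$, and let $\sigma_i\to0$ with $N(x,\sigma_i)$ bounded. After passing to a subsequence, there is $h_1$ with
\[
\int h_1^2\,\Gamma_1=1,\qquad\int|\nabla h_1|^2\,\Gamma_1\le\liminf_iN(x,\sigma_i),
\]
such that $h_0=\Gamma_1*h_1$ is continuous and not identically zero, and the following hold.
\begin{enumerate}
\item[(a)] $\omega(\sigma_i)\to0$.
\item[(b)] Let $\xi\in\R^n$ and $\varepsilon>0$. Suppose that, for each $\tau_1\in(0,1/4)$, we have $N(x+\sqrt{\sigma_i}\xi,\cdot)\ge\varepsilon$ on $[\tau_1\sigma_i,\sigma_i]$ for infinitely many $i$. Then $h_0(\xi)=0$.
\item[(c)] If $h_1$ is constant, then $w^2(\sigma_i/4,x)/W(x,\sigma_i/4)\to1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0<\tau\le1$, define
\[
w_i(\tau,\xi)=W(x,\sigma_i)^{-1/2}\exp\Big(-\int_{\sigma_i\tau}^{\sigma_i}Q(s,x)\,ds\Big)\,w(\sigma_i\tau,x+\sqrt{\sigma_i}\xi).
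\]
Then $-\partial_\tau w_i=\Delta w_i+Q_iw_i$ on $\Omega_i=(\Omega-x)/\sqrt{\sigma_i}$, with Dirichlet conditions. Here $|Q_i|\le Ca_i/\tau$, where $a_i(\xi)=|a(x+\sqrt{\sigma_i}\xi)-a(x)|$ is bounded and tends to zero locally in measure. Moreover, $|w_i(\tau)|\le\tau^{-C_1}\Gamma_{1-\tau}*|w_i(1)|$.

We have $\int w_i(1)^2\Gamma_1=1$ and $\int|\nabla w_i(1)|^2\Gamma_1=N(x,\sigma_i)$. So a subsequence of $w_i(1)$ converges in $L^2(\Gamma_1d\xi)$ to a function $h_1$ with the stated norms. Since $\omega(\sigma_i)=\int a_i^2w_i(1)^2\Gamma_1$, (a) follows. Also
\[
h_0(\xi)=e^{-|\xi|^2/4}\int e^{\xi\cdot\zeta/2}h_1(\zeta)\Gamma_1(\zeta)\,d\zeta ,
\]
and this is not identically zero, by uniqueness of the Laplace transform.

Put $h(\tau)=\Gamma_{1-\tau}*h_1$. We claim that $w_i(\tau,\xi)\to h(\tau,\xi)$ for each $0<\tau\le1/4$ and each $\xi$. Use Duhamel's formula from time $1$. The Dirichlet heat kernels of $\Omega_i$ are bounded by the free kernel and converge to it pointwise. By \eqref{gauss}, the free term therefore tends to $h(\tau,\xi)$. The potential term is at most
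\[
C_\tau\int_\tau^1\Big(\Gamma_{s-\tau}*\big[a_i\,(\Gamma_{1-s}*|w_i(1)|)\big]\Big)(\xi)\,ds .
\]
Replacing $w_i(1)$ by $h_1$ changes this by at most $C_\tau(\Gamma_{1-\tau}*|w_i(1)-h_1|)(\xi)$, which tends to zero by \eqref{gauss}. The remaining integral tends to zero by dominated convergence. This proves the claim.

For $\tau\le1/4$, \eqref{gauss} gives $w_i^2\le C\tau^{-2C_1}e^{|\xi|^2/2}$ and $h^2\le Ce^{|\xi|^2/2}$. By dominated convergence,
\[
\big(\Gamma_\tau*w_i^2(\tau)\big)(\xi)\to W^h(\xi,\tau):=\big(\Gamma_\tau*h^2(\tau)\big)(\xi),\qquad\big(\Gamma_\tau*(Q_iw_i^2)(\tau)\big)(\xi)\to0 .
\]
Together with the claim, this proves (c). We have $W^h>0$, because $\Gamma_\tau*h(\tau)=h_0\not\equiv0$. Integrating \eqref{F1} for $w_i$, we obtain
\[
\int_{\tau_1}^{1/4}2N(x+\sqrt{\sigma_i}\xi,\sigma_i\tau)\,\frac{d\tau}\tau\ \longrightarrow\ \log\frac{W^h(\xi,1/4)}{W^h(\xi,\tau_1)} .
\]
Under the hypothesis of (b), this forces $W^h(\xi,\tau_1)\le C\tau_1^{2\varepsilon}$. Since $W^h(\xi,\tau_1)\to h_0(\xi)^2$ as $\tau_1\to0$, (b) follows.
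\end{proof}

\begin{theorem}\label{thm:lin}
Let $y$ solve \eqref{lin}, with $V$ as in \eqref{prod}. For almost every $x\in\Omega$, we have $y(t,x)\ne0$ for all $t<T$ close enough to $T$, and
\[
\log|y(t,x)|=\int_0^tV(s,x)\,ds+o\big(|\log(T-t)|\big)\qquad\text{as }t\uparrow T .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: $\liminf_{\tau\to0}N(x,\tau)=0$ almost everywhere.} Otherwise the set
\[
E=\{x\in\Omega:N(x,\tau)\ge\varepsilon\text{ for all }\tau\le\varepsilon\}
\]
has positive measure for some $\varepsilon>0$. By Theorem~\ref{thm:uc} and Fatou's lemma, $\liminf_{\tau\to0}N$ is finite almost everywhere. We can thus choose a density point $x$ of $E$ and a sequence $\sigma_i$ to which Lemma~\ref{lem:blow} applies.

Let $U$ be a ball on which $h_0\ne0$. By (b), each $\xi\in U$ satisfies $x+\sqrt{\sigma_i}\xi\notin E$ for all large $i$. The proportion of $x+\sqrt{\sigma_i}\,U$ occupied by $E$ then tends to $0$. This is impossible at a density point.

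\emph{Step 2: the lower limit is a limit.} Let $x$ be a Lebesgue point of $a$ with $\liminf_{\tau\to0}N(x,\tau)=0$. Suppose that $\limsup_{\tau\to0}N(x,\tau)>2\varepsilon$, where $0<\varepsilon<1/2$. By continuity there are intervals $[\sigma_i',\sigma_i]$, with $\sigma_i\to0$, such that
\[
N(x,\sigma_i)=\varepsilon,\qquad N(x,\sigma_i')=2\varepsilon,\qquad\varepsilon\le N(x,\cdot)\le2\varepsilon\ \text{ on }[\sigma_i',\sigma_i].
\]
Part (a), applied to arbitrary sequences taken from these intervals, shows that $\omega\to0$ uniformly on them. Then \eqref{G2} and \eqref{H2} force $\sigma_i'/\sigma_i\to0$.

Apply Lemma~\ref{lem:blow} to $(\sigma_i)$. By (b), $\int h_1\Gamma_1=h_0(0)=0$. The Poincar\'e inequality then gives $1\le2\varepsilon$, a contradiction. Hence $N(x,\tau)\to0$.

\emph{Step 3: conclusion.} At such a point, Lemma~\ref{lem:blow} applies to every sequence $\sigma_i\to0$, and $h_1$ is always constant. By (a) and (c), $\omega(\tau)\to0$ and $w^2(\tau,x)/W(x,\tau)\to1$. In particular, $w(\tau,x)\neq0$ for small $\tau$. Integrating \eqref{G1} gives
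\[
\log|w(\tau,x)|=\int_\tau^TQ(s,x)\,ds+o(|\log\tau|).
\]
By \eqref{w} and the definition of $w$, this is the assertion.
\end{proof}

\subsection{Settling-time lower bound for the nonlinear system \eqref{loop}}
We come to the main result.

\begin{theorem}\label{thm:main}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$. Let $y_0\in L^2(\Omega)$ be nonzero, and let $y$ be the solution of \eqref{loop}, with settling time $T$. Then
\begin{equation}\label{main1}
\lim_{t\uparrow T}\frac{\|y(t)\|^\mu}{\mu\beta^{1-\mu/2}\,(T-t)}=1,\qquad
\lim_{t\uparrow T}\frac{\|\sqrt a\,y(t)\|^2}{\|y(t)\|^2}=\beta .
\end{equation}
Moreover, for almost every $x\in\Omega$, the function $y(\cdot,x)$ has no zero in some interval $(t_x,T)$, and
\begin{equation}\label{main2}
\lim_{t\uparrow T}\frac{\log|y(t,x)|}{\log(T-t)}=\frac{a(x)}{\mu\beta}.
\end{equation}
\end{theorem}
\begin{proof}
For $0<t<T$, set
\[
v=\frac y{\|y\|},\qquad\Lambda=\|\nabla v\|^2,\qquad m=\int av^2\in[\beta,\|a\|_\infty],\qquad q=\|y\|^\mu\Lambda .
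\]
The gain is $k=\|\sqrt a\,y\|^{-\mu}=m^{-\mu/2}\|y\|^{-\mu}$, and we put $K(t)=\int_0^tk$. The energy identity reads
\begin{equation}\label{energy}
-\frac d{dt}\log\|y\|=\Lambda+km+|f(y)|,\qquad
-\frac d{dt}\|y\|^\mu=\mu\big(q+m^{1-\mu/2}+\|y\|^\mu|f(y)|\big).
\end{equation}

\emph{Step 1: reduction to the linear system.} Integrating \eqref{energy} up to $T$ gives $\|y(t)\|^\mu\ge\mu\beta^{1-\mu/2}(T-t)$. Hence $k\le1/(\mu\beta(T-t))$, and $f(y(t))=o(1/(T-t))$ by $(\mathbf H_3)$. Also, $|f(y)|=\|F(y)\|/\|y\|$ is bounded on compact subsets of $[0,T)$. So Theorem~\ref{thm:lin} applies with $\varphi(t)=f(y(t))$, and for almost every $x$,
\begin{equation}\label{local}
\log|y(t,x)|=-a(x)K(t)+o(|\log(T-t)|).
\end{equation}

\emph{Step 2: a monotone quantity.} Since $f$ is scalar, it drops out of the equation for $v$:
\[
v_t=\Delta v-kav+(\Lambda+km)v .
\]
Multiply by $2v_t$, which is orthogonal to $v$. This gives $\Lambda'+km'=-2\|v_t\|^2\le0$. Define
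\[
J=q+\frac{2}{2-\mu}\,m^{1-\mu/2}.
\]
Then $J'=\Lambda\,(\|y\|^\mu)'+\|y\|^\mu(\Lambda'+km')\le0$. In particular $q$ is bounded near $T$, and \eqref{energy} gives $\|y\|^\mu\le C(T-t)$ there. Consequently,
\begin{equation}\label{Klow}
K(t)\ge c\,|\log(T-t)|\qquad\text{for }t\text{ near }T .
\end{equation}

\emph{Step 3: the limit of $J$.} Write $\lim_{t\uparrow T}J=\frac2{2-\mu}\beta^{1-\mu/2}+\beta^{-\mu/2}\eta$, where $\eta\ge0$. Since $J$ is nonincreasing and $m\mapsto m^{1-\mu/2}$ is concave, we have $\beta^{\mu/2}q+m-\beta\ge\eta$ on $(0,T)$. As $\Lambda=km^{\mu/2}q$, it follows that $\Lambda+km\ge(\beta+\eta)k$. By \eqref{energy}, $e^{(\beta+\eta)K(t)}\|y(t)\|$ is bounded.

Suppose that $\eta>0$. The set $\{a<\beta+\eta\}$ has positive measure. By \eqref{local} and \eqref{Klow}, $e^{(\beta+\eta)K(t)}|y(t,x)|\to\infty$ almost everywhere on this set. This contradicts Fatou's lemma. Hence $\eta=0$.

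Since $q\ge0$ and $m\ge\beta$, we conclude that $q\to0$ and $m\to\beta$. Now \eqref{energy} gives \eqref{main1}. It follows that $(T-t)k(t)\to1/(\mu\beta)$, and \eqref{local} becomes \eqref{main2}.
\end{proof}

\begin{remark}
The state $y(t)$ has settling time $T-t$. So for each $\varepsilon>0$, every nonzero trajectory satisfies
\[
T(y(t))\ge(1-\varepsilon)\,\frac{\|y(t)\|^\mu}{\mu\beta^{1-\mu/2}}
\]
for all $t$ close to $T$. This concerns the remaining time. The total time $T(y_0)$ can be smaller than the bound \eqref{upper}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is false in the abstract setting of \cite{FLO}. Take $f=0$, and let $y_0$ be an eigenvector of the generator with $BB^*y_0=\beta'y_0$, where $\beta'>\beta$. The trajectory stays on a line, and the first limit in \eqref{main1} equals $(\beta'/\beta)^{1-\mu/2}>1$. This also happens for the heat equation on a domain with two components on which $a$ takes different constant values. Finally, \eqref{main2} need not hold at every point. If $\Omega$ and $a$ are symmetric about a hyperplane, odd solutions vanish on that hyperplane.
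\end{remark}

\subsection{Application: A one-dimensional heat equation}
Take $\Omega=(0,1)$, $a(x)=x^2+\beta$ and $y_0(x)=5x(1-x)$. For $\beta=0.01$, these are the data simulated in \cite{FLO}. With $f=0$, we show that
\begin{equation}\label{second}
\frac{\|y(t)\|^\mu}{\mu\beta^{1-\mu/2}(T-t)}=1+\frac{3\mu(2-\mu)+o(1)}{8\,|\log(T-t)|}\qquad\text{as }t\uparrow T .
\end{equation}

The function $\phi=e^{K(t)a(x)}y\ge0$ solves the Dirichlet problem for
\[
\phi_t=\phi_{xx}-4Kx\phi_x+(4K^2x^2-2K)\phi .
\]
By the proof of Theorem~\ref{thm:main}, $K\sim|\log(T-t)|/(\mu\beta)$. So the lower-order coefficients belong to $L^p((0,T)\times\Omega)$ for every finite $p$. For such coefficients, and smooth initial data vanishing on the boundary, the solution lies in $W^{2,1}_p((0,T)\times\Omega)$ \cite[Ch.~IV, Thm.~9.1]{LSU}. Taking $p>3$ shows that $\phi_x$ is continuous on $[0,T]\times[0,1]$.

Put $r(t)=\exp(-4\int_t^TK)\le1$. On $0<x<r(t)$, the function
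\[
c\,\exp\Big(-\int_0^t\big(2K+\pi^2/r^2\big)\Big)\sin\frac{\pi x}{r(t)}
\]
is a subsolution. For small $c$, it lies below $\phi$ on the parabolic boundary. Hence $\phi_x(T,0)>0$.

Thus $\phi(t,x)/x$ is bounded and has a positive limit at $(T,0)$. The substitution $x=\xi/\sqrt K$ and dominated convergence give $\Lambda=O(K)$ and
\[
K\,(m-\beta)\ \longrightarrow\ \frac{\int_0^\infty\xi^4e^{-2\xi^2}d\xi}{\int_0^\infty\xi^2e^{-2\xi^2}d\xi}=\frac34 .
\]
Therefore $q=O((T-t)|\log(T-t)|)$ and $m/\beta=1+(3\mu+o(1))/(4|\log(T-t)|)$. Inserting these in \eqref{energy} and integrating up to $T$ gives \eqref{second}. The convergence in \eqref{main1} can thus be logarithmically slow, even for an analytic coefficient and a positive state.

\section{Conclusions}
For the Dirichlet heat equation on a bounded, smooth, connected domain, under $(\mathbf H_1)$--$(\mathbf H_3)$, the settling-time estimate of \cite{FLO} is asymptotically exact at the end of every nonzero trajectory. The normalized state concentrates where the actuator is weakest, and at almost every point the solution vanishes with exponent $a(x)/(\mu\beta)$. The proof rests on an almost-everywhere unique continuation theorem for potentials of size $1/(T-t)$.

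We have not determined the dimension of the exceptional sets, nor a rate in \eqref{main1} for general $a$. These questions, and the case of variable diffusion coefficients, are left for future work.

\end{document}
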